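# On the Rate of Approximation for Online Linear Regression with a Singular Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of stochastic gradient descent (SGD) with constant stepsize $\alpha$ for linear regression, allowing the noise covariance at the optimum to be singular. The parameter space splits into orthogonal layers. The error in the $k$-th layer has order $\alpha^{k/2}$, and its limit lies in the $k$-th Wiener chaos. Under third-moment conditions, we prove convergence to this limit at the optimal rate $\sqrt\alpha$ in convex distance. The limit is Gaussian only if there is a single layer. For data with all moments finite, normalizing by the discounted quadratic variation of the trajectory restores a standard normal limit at nearly the same rate.

## 1 Introduction

Confidence sets for SGD rest on Gaussian approximation of its error. Quantitative versions in convex distance assume that the gradient noise at the optimum excites every direction. In linear regression this fails whenever the inputs with a non-zero residual lie in a hyperplane. That can happen when exact and noisy measurements are mixed, and it always happens for a finite sample containing a point of leverage one. We ask what the law of the last iterate is in this case.

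Let $(X_j,Y_j)_{j\ge1}$ be copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with law $\mathcal D$. Put
$$\Phi=\mathbb E[XX^\top],\quad \theta^\star=\Phi^{-1}\mathbb E[XY],\quad \varepsilon=X(X^\top\theta^\star-Y),\quad \Sigma_\varepsilon=\mathbb E[\varepsilon\varepsilon^\top].$$
The iterates $\theta_j=\theta_{j-1}-\alpha X_j(X_j^\top\theta_{j-1}-Y_j)$, started from a deterministic $\theta_0$, satisfy
$$\theta_j-\theta^\star=(I-\alpha X_jX_j^\top)(\theta_{j-1}-\theta^\star)-\alpha\varepsilon_j. \tag{1}$$
Let $\rho(T,T')=\sup_B|\mathbb P(T\in B)-\mathbb P(T'\in B)|$, with the supremum over convex Borel sets. For bounded $X$, $\mathbb E\|\varepsilon\|^3<\infty$ and $\Sigma_\varepsilon\succ0$, Sheshukova, Durmus, Khusainov and Samsonov [1] proved that, for large $n$,
$$\rho\big(\alpha^{-1/2}(\theta_n-\theta^\star),\mathcal N(0,\Sigma_1)\big)\le C\sqrt\alpha,\qquad \Phi\Sigma_1+\Sigma_1\Phi=\Sigma_\varepsilon. \tag{2}$$
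Their constant diverges as $\lambda_{\min}(\Sigma_\varepsilon)\to0$.

When $\Sigma_\varepsilon$ is singular, the fluctuations of $X_jX_j^\top$ carry noise into the missing directions, and each transfer costs a factor $\sqrt\alpha$. Theorem 1 identifies the resulting scales and limit law, and keeps the rate in (2). Theorem 2 gives an asymptotically normal statistic that can be computed without knowing the scales.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|T\|_{L^p}=\mathbb E^{1/p}\|T\|^p$. Constants $C,c>0$, and the threshold in "small $\alpha$", may depend on $\mathcal D$, $\theta_0$ and the exponents appearing in a statement. They never depend on $\alpha$ or $n$.

## 2 Literature review

The Gaussian limit for small constant stepsizes is classical [2, 3]. Rates for the last iterate were obtained in [1, 4], and Wasserstein bounds in [5, 6]. Zhang and Xie [6] reach the optimal order $\sqrt\alpha$ in $W_2$. These results use the single scale $\sqrt\alpha$. Even where such a bound allows a singular limit, it shows only that the error in the null directions is $O(\alpha)$.

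For unbounded features, Li and Wu [7] prove a qualitative central limit theorem under second moments. They also obtain a total variation rate when the regression errors are independent Gaussians and the features have more than four moments.

Non-Gaussian limits are known for flat minima [3, 8] and non-smooth drifts [9]. Here the objective is a strongly convex quadratic, and the non-Gaussianity comes from the noise. The closest analogy is the appearance of multiple Wiener integrals for degenerate $U$-statistics [10]. We are not aware of earlier work on the hierarchy described below.

Two known ideas enter the proofs. One is to compare stationary laws through their generators [11], which we do for characteristic functions, as in [3]. The other is the perturbation expansion of [12], on which [1] is based.

## 3 Accuracy of approximation under a singular noise covariance

**A1.** The pairs $(X_j,Y_j)$ are i.i.d., $a:=\lambda_{\min}(\Phi)>0$, and $\mathbb E\|X\|^3+\mathbb E\|\varepsilon\|^3<\infty$.

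Let $V_0=\{0\}$, and let $V_1$ be the smallest $\Phi$-invariant subspace containing the range of $\Sigma_\varepsilon$. For $k\ge1$, let $V_{k+1}$ be the smallest $\Phi$-invariant subspace containing $V_k$ and every $x\in\operatorname{supp}X$ that is not orthogonal to $V_k$. The *depth* $m$ is the least $k$ with $V_{k+1}=V_k$. The *layers* are $E_k=V_k\cap V_{k-1}^\perp$, $1\le k\le m$. Their orthogonal projections $\Pi_k$ commute with $\Phi$. Put
$$N^{(k)}=\Pi_kXX^\top\Pi_{k-1},\qquad N=\sum_{k=2}^mN^{(k)},\qquad K=\sum_{k=1}^m\Pi_kXX^\top\Pi_k. \tag{3}$$

**A2.** $V_m=\mathbb R^d$ and $\mathbb E\|N\|^3<\infty$.

**A3.** $\alpha\in(0,1/2]$ and $a\alpha n\ge(m+2)\log(1/\alpha)$.

**Remark 1.** The condition $V_m=\mathbb R^d$ only removes a noiseless subproblem. Each $x\in\operatorname{supp}X$ lies in $V_m$ or in $V_m^\perp$, so (1) splits into two recursions, and the one on $V_m^\perp$ has no additive noise. The moment condition on $N$ is void if $m=1$, and always holds if $\mathbb E\|X\|^6<\infty$.

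### 3.1 Rescaled recursion and limit law

**Lemma 1.** *Assume A1 and A2. Then $\mathbb EN^{(k)}=0$ and $\mathbb EK=\Phi$. Almost surely, $XX^\top=N+K+N^\top$, $\varepsilon\in E_1$, and at most one of $\varepsilon,N^{(2)},\dots,N^{(m)}$ is non-zero.*

*Proof.* The expectations follow from $\Pi_k\Phi=\Phi\Pi_k$. If $k$ is the least index with $\Pi_kX\ne0$, then $X\in V_{k+1}$. Hence $X$ has at most two non-zero components, and they are consecutive. Finally, $\varepsilon$ is a multiple of $X$ and lies in the range of $\Sigma_\varepsilon$ almost surely, so $\varepsilon\neq0$ forces $X\in E_1$. ∎

Let $D=\sum_k\alpha^{k/2}\Pi_k$ and $Z_j=D^{-1}(\theta_j-\theta^\star)$. By Lemma 1,
$$Z_j=M_jZ_{j-1}-\sqrt\alpha\,\varepsilon_j,\qquad M=I-\sqrt\alpha N-\alpha K-\alpha^{3/2}N^\top. \tag{4}$$

Let $W^{(1)},\dots,W^{(m)}$ be independent two-sided Brownian motions. The first is vector-valued with covariance $\Sigma_\varepsilon$. For $k\ge2$, $W^{(k)}$ is matrix-valued with the covariance of $N^{(k)}$. Define
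$$U^{(1)}_t=\int_{-\infty}^te^{-(t-r)\Phi}dW^{(1)}_r,\qquad U^{(k)}_t=\int_{-\infty}^te^{-(t-r)\Phi}\,dW^{(k)}_r\,U^{(k-1)}_r,\qquad U=\sum_{k=1}^mU^{(k)}_0. \tag{5}$$
By the Itô isometry, $U$ has covariance $\Sigma=\sum_k\Sigma_k$, where $\Sigma_1$ is as in (2) and
$$\Phi\Sigma_k+\Sigma_k\Phi=\mathbb E\big[N^{(k)}\Sigma_{k-1}N^{(k)\top}\big],\qquad k\ge2. \tag{6}$$

**Proposition 1.** *Assume A1 and A2. Then $\Sigma\succ0$, and the characteristic function $\varphi_0$ of $U$ is a Schwartz function. For each non-zero $u\in E_k$,*
$$-\log\mathbb P(|\langle u,U\rangle|>t)\asymp t^{2/k}\qquad(t\to\infty).$$
*In particular, $U$ is Gaussian if and only if $m=1$.*

The proof is in Appendix A. We record one consequence. For a convex set $B$, the points of a ball of radius $r$ within distance $t$ of $\partial B$ have volume at most $Ctr^{d-1}$. This follows from the coarea formula and the monotonicity of the surface area of convex sets. Since $U$ has a Schwartz density, it lies within distance $t$ of $\partial B$ with probability at most $Ct$. Inner and outer parallel sets of $B$ are convex, so any jointly defined $T,T'$ satisfy
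$$\rho(T,U)\le\rho(T',U)+Ct+\mathbb P(\|T-T'\|>t). \tag{7}$$
In particular, $\rho(T,U)\le\rho(T',U)+C\,\mathbb E^{1/2}\|T-T'\|$. The same bounds hold with $\mathcal N(0,I)$ in place of $U$.

### 3.2 Approximation of the last iterate

Put $s=\sqrt\alpha\,(1+\|X\|+\|\varepsilon\|+\|N\|)$, and call an observation *large* if $s>1/4$. Then
$$\|M-I+\sqrt\alpha N\|\le2s^2,\qquad \mathbb E[(1+s^2)\mathbf 1\{s>1/4\}]\le C\,\mathbb Es^3\le C\alpha^{3/2}. \tag{8}$$
Let $\tilde{\mathbb E}$ be the expectation conditional on $s\le1/4$. The *truncated chain* is (4) driven by observations from this conditional law. For that chain $\|M-I\|\le1/2$. By (8), $\tilde{\mathbb E}$ and $\mathbb E$ differ by $O(\alpha^{3/2})$ on functions bounded by $1+s^2$. Hence $\mathbb E'=\tilde{\mathbb E}$ satisfies
$$\|\sqrt\alpha\,\mathbb E'\varepsilon\|+\|\mathbb E'M-I+\alpha\Phi\|\le C\alpha^{3/2},\qquad \mathbb E's^r\le C\alpha^{3/2}\quad(r\ge3). \tag{9}$$
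If $X$ and $Y$ have all moments, then $\mathbb E'=\mathbb E$ also satisfies (9).

**Lemma 2.** *Let $p\ge2$, and let $\mathbb E'$ be either of these expectations. There is a Euclidean norm $|\cdot|$, independent of $\alpha$, with the following property for small $\alpha$. If $b$ is a function of the observation with $\|\mathbb E'b\|\le\alpha\sigma$ and $\mathbb E'\|b\|^r\le\alpha\sigma^r$ for $r\in\{2,p\}$, then*
$$\mathbb E'|Mz+b|^p\le(1-\tfrac34pa\alpha)|z|^p+C\alpha\sigma^p,\qquad z\in\mathbb R^d.$$
*The same holds with $\bar M=I-\alpha\Phi-\sqrt\alpha N$ in place of $M$.*

The proof is in Appendix C. Taking $b=0$ and $b=-\sqrt\alpha\varepsilon$ shows that the truncated chain has a unique stationary law. A vector $\tilde Z$ with this law satisfies $\|\tilde Z\|_{L^p}\le C$ for each $p$ and small $\alpha$. Two copies of the truncated chain driven by the same observations satisfy
$$\mathbb E\|Z'_t-Z''_t\|\le Ce^{-3a\alpha t/4}\,\mathbb E\|Z'_0-Z''_0\|. \tag{10}$$
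The main technical estimate, proved in Appendix B, concerns the characteristic function $\varphi$ of $\tilde Z$.

**Proposition 2.** *Assume A1 and A2. For every $\nu\ge0$, every multi-index $\beta$ and small $\alpha$,*
$$|\partial^\beta(\varphi-\varphi_0)(\xi)|\le C\sqrt\alpha\,\big(1+\min\{\|\xi\|,\alpha^{-1/10}\}\big)^{-\nu},\qquad\xi\in\mathbb R^d. \tag{11}$$

**Theorem 1.** *Assume A1–A3. Then*
$$\rho\Big(\sum_{k=1}^m\alpha^{-k/2}\,\Pi_k(\theta_n-\theta^\star),\;U\Big)\le C\sqrt\alpha.$$

*Proof.* Since $\rho\le1$, we may assume that $\alpha$ is small.

*Step 1: the truncated chain.* Let $\eta\sim\mathcal N(0,I)$ be independent of everything else. The densities of $\tilde Z+\alpha\eta$ and $U+\alpha\eta$ differ by a function $f$ with Fourier transform $\hat f=(\varphi-\varphi_0)e^{-\alpha^2\|\xi\|^2/2}$. By Cauchy–Schwarz, Plancherel and (11) with $\nu=5d$,
$$\int|f|\le C\sum_{|\beta|\le d}\Big(\int|\partial^\beta\hat f|^2\Big)^{1/2}\le C\sqrt\alpha\,(1+\alpha^{\nu/10-d/2})\le C\sqrt\alpha.$$
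Two applications of (7) remove $\alpha\eta$ and give $\rho(\tilde Z,U)\le C\sqrt\alpha$.

*Step 2: first moments of the original chain.* By A3,
$$e^{-a\alpha n/2}(1+\|Z_0\|)\le C\alpha. \tag{12}$$
Let $\mathcal V(z)=(1+|z|^2)^{1/2}$, with the norm of Lemma 2 for $p=2$. That lemma, Jensen's inequality and (8) give
$$\tilde{\mathbb E}\,\mathcal V(Mz-\sqrt\alpha\varepsilon)\le(1-\tfrac34a\alpha)\mathcal V(z)+C\alpha,\qquad \mathbb E[\mathcal V(Mz-\sqrt\alpha\varepsilon)\mathbf 1\{s>1/4\}]\le C\alpha^{3/2}\mathcal V(z).$$
Thus $\mathbb E\mathcal V(Z_j)\le(1-a\alpha/2)\mathbb E\mathcal V(Z_{j-1})+C\alpha$. By (12), $\mathbb E\mathcal V(Z_j)\le Ce^{a\alpha(n-j)/2}$ for $j\le n$.

*Step 3: the last large observation.* Let $q=\mathbb P(s>1/4)\le C\alpha^{3/2}$. For $0\le t<n$, let $\Omega_t$ be the event that the last large observation among the first $n$ has index $n-t$. Then $\mathbb P(\Omega_t)\le q$. If $q>0$, Step 2 gives
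$$\mathbb E[\mathcal V(Z_{n-t})\mid\Omega_t]\le Cq^{-1}\alpha^{3/2}e^{a\alpha t/2}.$$
Given $\Omega_t$, the final $t$ steps are those of the truncated chain. Apply the same steps to an independent copy of $\tilde Z$, and call the result $Z'$. Its conditional law is that of $\tilde Z$, and (10) gives
$$\mathbb E[\|Z_n-Z'\|\mid\Omega_t]\le Cq^{-1}\alpha^{3/2}e^{-a\alpha t/4}.$$
Given that no observation is large, the same coupling from time $0$ has mean error at most $C\alpha$, by (12). Applying (7) to each conditional law and averaging, we obtain
$$\rho(Z_n,U)\le C\sqrt\alpha+Cq^{1/2}\alpha^{3/4}\sum_{t\ge0}e^{-a\alpha t/8}\le C\sqrt\alpha.\qquad∎$$

The rate cannot be improved in general, as the next result shows. Its proof is in Appendix B.

**Proposition 3.** *Assume A1–A3. Suppose that $X,Y$ are bounded, $\mathbb E[\varepsilon\mid X]=0$, and $\mathbb E\langle u,\varepsilon\rangle^3\ne0$ for some eigenvector $u\in E_1$ of $\Phi$. Then $\rho(Z_n,U)\ge c\sqrt\alpha$ for small $\alpha$.*

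**Discussion.** With $\alpha=c\log n/n$ and $c\ge(m+2)/a$, Theorem 1 gives the rate $\sqrt{\log n/n}$. The error in the $k$-th layer then has order $(\log n/n)^{k/2}$.

Under A2, the case $m=1$ is Kalman's condition $\operatorname{rank}[\Sigma_\varepsilon,\Phi\Sigma_\varepsilon,\dots,\Phi^{d-1}\Sigma_\varepsilon]=d$. Theorem 1 then gives (2) without $\Sigma_\varepsilon\succ0$. It also replaces bounded features by $\mathbb E\|X\|^3<\infty$. This is weaker than the fourth-moment condition suggested in [1, Remark 1], and it allows the iterates to have infinite variance.

If $m\ge2$, no Gaussian law approximates $\theta_n$. Indeed, Gaussian laws form a weakly closed family, so $U$ is at positive distance from it. Since $\rho$ is affine invariant, $\rho(\theta_n,\gamma)\ge c-C\sqrt\alpha$ for *every* Gaussian law $\gamma$.

### 3.3 Gaussian approximation after self-normalization

Because $XX^\top$ has rank one, the layers in (5) are driven by independent noises. Each layer is therefore Gaussian given the paths of the previous ones. This suggests normalizing by
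$$S_n=\sum_{j=1}^n(I-\alpha\hat\Phi)^{n-j}(\theta_j-\theta_{j-1})(\theta_j-\theta_{j-1})^\top(I-\alpha\hat\Phi)^{n-j}. \tag{13}$$
We consider two cases:

- *Known design matrix:* $\hat\Phi=\Phi$ and $h=\sqrt\alpha$.
- *Estimated design matrix:* $\hat\Phi=n^{-1}\sum_{j\le n}X_jX_j^\top$ and $h=\sqrt\alpha+(\alpha n)^{-1/2}$.

Inverses of singular matrices are understood as pseudo-inverses.

**Theorem 2.** *Assume A1–A3, and let $X,Y$ have moments of all orders. In both cases, for every $\delta\in(0,1)$,*
$$\rho\big(S_n^{-1/2}(\theta_n-\theta^\star),\,\mathcal N(0,I)\big)\le Ch^{1-\delta}.$$

*Proof.* We may take $\delta$ and $h$ small. It suffices to prove the bound with $\delta$ replaced by $(2d+5)\delta$.

*Step 1: a triangular recursion.* Let $G=I-\alpha\Phi$, $\bar Z_0=0$, and
$$\bar Z_j=G\bar Z_{j-1}+\zeta_j,\qquad \zeta_j=-\sqrt\alpha(\varepsilon_j+N_j\bar Z_{j-1}).$$
In terms of the perturbation expansion in [1, 12], $\Pi_k\bar Z_n=\alpha^{-k/2}\Pi_kJ_n^{(k-1)}$. Lemma 2 for $\bar M$ gives $\|\bar Z_j\|_{L^p}\le C$, hence $\|\zeta_j\|_{L^p}\le C\sqrt\alpha$. Moreover,
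$$Z_j-\bar Z_j=M_j(Z_{j-1}-\bar Z_{j-1})+(M_j-\bar M_j)\bar Z_{j-1},$$
where $M-\bar M$ is centered and has $L^p$ norm $O(\alpha)$. Apply Lemma 2 conditionally on the past with $\sigma=C\sqrt\alpha\|\bar Z_{j-1}\|$, and use (12). This gives the first bound below. The second, for $\Delta_j=Z_j-Z_{j-1}$, follows from it and (4):
$$\|Z_j-\bar Z_j\|_{L^p}\le C\sqrt\alpha\,e^{a\alpha(n-j)/2},\qquad \|\Delta_j-\zeta_j\|_{L^p}\le C\alpha\,e^{a\alpha(n-j)/2}. \tag{14}$$

*Step 2: conditional independence.* Let $\mathcal G_0$ be trivial, and let $\mathcal G_k$ be generated by $(\varepsilon_j,N_j^{(2)},\dots,N_j^{(k)})_{j\le n}$. The path $(\Pi_k\bar Z_j)_{j\le n}$ is $\mathcal G_k$-measurable. Given $\mathcal G_{k-1}$, the observations remain independent.

For $k\ge2$, the matrix $N_j^{(k)}$ also remains centered. By Lemma 1 it vanishes outside the event $\{\varepsilon_j=0,N_j^{(2)}=\dots=N_j^{(k-1)}=0\}$. On that event its conditional mean is a multiple of $\mathbb EN^{(k)}=0$.

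Thus $\Pi_k\bar Z_n=\sum_j\omega_{k,j}$, where the vectors $\omega_{k,j}=G^{n-j}\Pi_k\zeta_j$ are independent and centered given $\mathcal G_{k-1}$. Put
$$\Lambda_k=\sum_j\mathbb E[\omega_{k,j}\omega_{k,j}^\top\mid\mathcal G_{k-1}],\qquad \Lambda=\sum_k\Lambda_k,\qquad \Upsilon_k=\sum_j\mathbb E[\|\omega_{k,j}\|^3\mid\mathcal G_{k-1}].$$
Since $\|\omega_{k,j}\|_{L^p}\le C\sqrt\alpha e^{-a\alpha(n-j)}$, we have $\|\Lambda\|_{L^p}\le C$ and $\mathbb E\Upsilon_k\le C\sqrt\alpha$.

*Step 3: $S_n$ estimates $\Lambda$.* Each $\zeta_j$ lies in a single layer, so
$$\sum_jG^{n-j}\zeta_j\zeta_j^\top G^{n-j}=\sum_{k,j}\omega_{k,j}\omega_{k,j}^\top.$$
By the Marcinkiewicz–Zygmund inequality, applied conditionally for each $k$, this matrix is within $C\sqrt\alpha$ of $\Lambda$ in $L^p$. By (14), replacing $\zeta_j$ by $\Delta_j$ costs another $C\sqrt\alpha$. For $\hat\Phi=\Phi$, the resulting matrix is $D^{-1}S_nD^{-1}$.

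For the estimated design matrix, $G$ is replaced by $\hat G=n^{-1}\sum_jM_j$ on the left and by $\hat G^\top$ on the right. Here $\|\hat G-G\|_{L^p}\le C\sqrt{\alpha/n}\le C\alpha h$. When $\|\hat G-G\|\le\alpha h^{1-\delta}$, we have $\|\hat G\|\le e^{-3a\alpha/4}$. Telescoping the powers then bounds the effect of the replacement by
$$Ch^{1-\delta}\sum_j\alpha(n-j)e^{-3a\alpha(n-j)/2}\|\Delta_j\|^2.$$
The sum is bounded in every $L^p$ by (14). In both cases, Markov's inequality shows that, with probability at least $1-Ch$,
$$\|D^{-1}S_nD^{-1}-\Lambda\|+\|Z_n-\bar Z_n\|\le h^{1-2\delta},\qquad \|\Lambda\|+\|\bar Z_n\|\le h^{-\delta}. \tag{15}$$

*Step 4: $\Lambda$ is rarely close to singular.* Fix a unit vector $u\in E_k$ and $t>0$. Comparing characteristic functions factor by factor gives
$$\big|\mathbb E[e^{it\langle u,\bar Z_n\rangle}\mid\mathcal G_{k-1}]-e^{-t^2u^\top\Lambda_ku/2}\big|\le Ct^3\Upsilon_k.$$
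By Theorem 1 and the moment bounds, the distribution functions of $\langle u,Z_n\rangle$ and $\langle u,U\rangle$ differ at $x$ by at most $C\min\{\sqrt\alpha,|x|^{-p}\}$. Integrating in $x$ and using (14), we get $|\mathbb Ee^{it\langle u,\bar Z_n\rangle}-\varphi_0(tu)|\le Cth^{1-\delta}$. For $t=h^{-\delta/2}$, the rapid decay of $\varphi_0$ yields
$$\mathbb P(u^\top\Lambda_ku\le2h^\delta)\le e\,\mathbb Ee^{-t^2u^\top\Lambda_ku/2}\le Ch^{1-2\delta}.$$
Take a union bound over an $(h^{2\delta}/2)$-net of the unit sphere of each layer. Together with the bound on $\|\Lambda\|$ in (15), this gives
$$\mathbb P(\lambda_{\min}(\Lambda)<h^\delta)\le Ch^{1-(2d+2)\delta}. \tag{16}$$

*Step 5: normal approximation.* Bentkus's theorem [13] states that $\rho(\sum_j\omega_j,\mathcal N(0,I))\le Cd^{1/4}\sum_j\mathbb E\|\omega_j\|^3$ for independent centered vectors whose sum has identity covariance.

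Replace the components of $\Lambda^{-1/2}\bar Z_n$ by independent standard Gaussian vectors, in the order $k=m,\dots,1$. At step $k$, condition on $\mathcal G_{k-1}$ and on the Gaussian vectors already introduced. The other components are then fixed, and sections of convex sets are convex. The step therefore costs at most $Ch^{-3\delta/2}\Upsilon_k$ on the event $\{\Lambda_k\succeq h^\delta\Pi_k\}$. By (16),
$$\rho(\Lambda^{-1/2}\bar Z_n,\mathcal N(0,I))\le Ch^{1-(2d+2)\delta}.$$

*Step 6: the square root.* Since $S_n$ may be ill-conditioned, we use a relative perturbation argument in the style of [14]. Suppose that (15) holds and $\Lambda\succeq h^\delta I$. The matrix $H=D\Lambda^{1/2}$ is symmetric and positive definite, and $S_n=H(I+F)H$ with $\|F\|\le h^{1-3\delta}\le1/2$.

Let $R=S_n^{1/2}$ and $\Theta=I-R^{-1}H$. Then
$$R\Theta+\Theta H=(R^{-1}HF)H,\qquad \|R^{-1}H\|^2=\|(I+F)^{-1}\|\le2.$$
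Use an orthonormal eigenbasis of $R$ on the left and one of $H$ on the right. In these bases,
$$\Theta_{ij}=(R^{-1}HF)_{ij}\,\frac{\lambda_j(H)}{\lambda_i(R)+\lambda_j(H)},$$
so $\|\Theta\|_{\mathrm F}\le\sqrt2\|F\|_{\mathrm F}$. Hence $S_n^{-1/2}(\theta_n-\theta^\star)=(I-\Theta)\Lambda^{-1/2}Z_n$ is within $Ch^{1-5\delta}$ of $\Lambda^{-1/2}\bar Z_n$. Step 5 and (7) finish the proof. ∎

**Discussion.** Under A3, $h\to0$ as $\alpha\to0$. The ellipsoids $\{\theta:(\theta_n-\theta)^\top S_n^{-1}(\theta_n-\theta)\le x\}$, with $x$ a $\chi^2_d$ quantile, thus have asymptotically exact coverage at every depth. With the estimated design matrix, they are computed from the data alone.

## 4 An example of maximal depth

Let $d\ge2$. Let $X$ equal each of $e_1,e_d$ with probability $1/(d+1)$, and each of $e_{k-1}\pm e_k$, $2\le k\le d$, with probability $1/(2d+2)$. Set
$$Y=X^\top\theta^\star+\epsilon\,\mathbf 1\{X=e_1\},$$
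where $\epsilon$ is bounded, centered, independent of $X$, and $\mathbb E\epsilon^3\ne0$.

The model is well specified and $\Phi=\frac2{d+1}I$. The layers are $E_k=\mathbb Re_k$, so $m=d$. The $k$-th coordinate of the error has order $\alpha^{k/2}$, and the logarithm of its limiting tail has order $-t^{2/k}$. Proposition 3 applies with $u=e_1$, so the rate in Theorem 1 is attained at every depth.

## 5 Conclusion

A singular noise covariance can change both the scales and the limit law of least-squares SGD, while the rate $\sqrt\alpha$ in convex distance persists. Unlike the constants in [1], ours are not explicit, because Lemma 3 below uses compactness. Their dependence on the dimension and the depth remains open. We also do not know whether Theorem 2 holds with $\delta=0$.

## Appendix A. Properties of the limit law

This appendix proves Proposition 1. We use two facts about Wiener chaos.

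- A non-constant element of a finite sum of chaoses has a density [15].
- A non-zero element $T$ of the $k$-th chaos satisfies $-\log\mathbb P(|T|>t)\asymp t^{2/k}$ as $t\to\infty$ [16, Theorem 6.12].

We also use the Landau–Kolmogorov inequality. If the derivatives of $f$ of orders $0,\dots,\ell$ are bounded by a constant on the unit ball around $\xi$, then
$$|\partial^\beta f(\xi)|\le C\sup_{\|\xi'-\xi\|\le1}|f(\xi')|^{1-|\beta|/\ell},\qquad|\beta|\le\ell. \tag{17}$$

**Covariance and tails.** We show by induction that $\Sigma_k$ is positive definite on $E_k$. Write $\Sigma_k=\int_0^\infty e^{-t\Phi}\Gamma_ke^{-t\Phi}dt$, where
$$\Gamma_1=\Sigma_\varepsilon,\qquad \Gamma_k=\mathbb E[(X^\top\Sigma_{k-1}X)\,\Pi_kXX^\top\Pi_k].$$
Suppose that $u\in E_k$ and $u^\top\Sigma_ku=0$. Then $\mathcal S=\operatorname{span}\{e^{-t\Phi}u:t\ge0\}$ is a $\Phi$-invariant subspace of $E_k\cap\ker\Gamma_k$.

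If $k=1$, then $\mathcal S^\perp$ contains the range of $\Sigma_\varepsilon$. If $k\ge2$, it contains $V_{k-1}$ and, by the induction hypothesis, every $x\in\operatorname{supp}X$ with $\Pi_{k-1}x\ne0$. Any other support point not orthogonal to $V_{k-1}$ already lies in $V_{k-1}$. In both cases $\mathcal S^\perp\supseteq V_k$, so $u=0$.

Thus $\Sigma\succ0$. For non-zero $u\in E_k$, the variable $\langle u,U\rangle$ is a non-zero $k$-fold Wiener integral, which gives the tail estimate.

**The dual diffusion.** Let $W=\sum_{k\ge2}W^{(k)}$. By Lemma 1 it has the covariance of $N$. The stationary process $U_t=\sum_kU_t^{(k)}$ solves $dU_t=-\Phi U_tdt+dW^{(1)}_t+dW_tU_t$. Itô's formula for $e^{i\langle\xi,U_t\rangle}$ gives $\mathcal L\varphi_0=0$, where
$$\mathcal Lf(\xi)=-\langle\Phi\xi,\nabla f(\xi)\rangle+\tfrac12\mathbb E\big[\xi^\top N\,\nabla^2f(\xi)\,N^\top\xi\big]-\tfrac12(\xi^\top\Sigma_\varepsilon\xi)f(\xi).$$
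Let $\xi_t=\Psi_t\xi$ solve $d\xi_t=-\Phi\xi_tdt+dW_t^\top\xi_t$ with $\xi_0=\xi$. The Feynman–Kac semigroup of $\mathcal L$ is
$$\mathcal P_tf(\xi)=\mathbb E\big[e^{-\xi^\top Q_t\xi/2}f(\Psi_t\xi)\big],\qquad Q_t=\int_0^t\Psi_r^\top\Sigma_\varepsilon\Psi_r\,dr.$$
The equation for $\xi_t$ is triangular: $\Pi_m\xi_t=e^{-t\Phi}\Pi_m\xi$, and for $k<m$,
$$\Pi_k\xi_t=e^{-t\Phi}\Pi_k\xi+\int_0^te^{-(t-r)\Phi}\,dW_r^{(k+1)\top}\,\Pi_{k+1}\xi_r.$$
Hence the entries of $\Psi_t$ and $Q_t$ lie in a finite sum of chaoses. Burkholder's inequality, applied layer by layer, gives
$$\|\Psi_t\|_{L^p}\le C(1+t)^{m/2}e^{-at}\le Ce^{-at/2},\qquad\|Q_\infty\|_{L^p}\le C. \tag{18}$$

**Lemma 3.** *For $\nu\in\mathbb R$, let $w_\nu(\xi)=\|\xi\|(1+\|\xi\|)^{-\nu}$. Then $\int_0^\infty\mathcal P_tw_\nu\,dt\le Cw_\nu$. Moreover, suppose that $f\in C^2$ has bounded gradient, $f(0)=0$, and $|\mathcal Lf|\le Cw_\nu$ for some $\nu$. Then*
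$$f=-\int_0^\infty\mathcal P_t\mathcal Lf\,dt. \tag{19}$$

*Proof.* Fix a unit vector $u$. By (6), $\Phi\Sigma+\Sigma\Phi=\Sigma_\varepsilon+\mathbb E[N\Sigma N^\top]$. Itô's formula then gives $\frac d{dt}\mathbb E[\xi_t^\top\Sigma\xi_t]=-\mathbb E[\xi_t^\top\Sigma_\varepsilon\xi_t]$, so $\mathbb EQ_\infty=\Sigma\succ0$.

The function $t\mapsto\mathbb E[u^\top Q_tu]$ is non-decreasing. It is also real-analytic, because $\mathbb E[\xi_t\xi_t^\top]$ solves a linear ODE with constant coefficients. It is therefore positive at $t=1$. By the first fact on Wiener chaos, $u^\top Q_1u>0$ almost surely.

Write $w=w_\nu$ and $\varrho_t=\|\xi_t\|/\|\xi\|$. Then $w(\xi_t)\le(\varrho_t+\varrho_t^{1-\nu})w(\xi)$. The equation for $\xi_t$ is linear, so Itô's formula and Gronwall's lemma give $\sup_{t\le1}\mathbb E\varrho_t^p\le C$ for every real $p$. Hence $\mathcal P_tw\le Cw$ for $t\le1$. By Cauchy–Schwarz,
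$$\mathcal P_1w(ru)\le Cw(ru)\,\mathbb E^{1/2}\big[e^{-r^2u^\top Q_1u}\big].$$
The last factor is continuous in $u$ and decreases to $0$ as $r\to\infty$. By Dini's theorem there is $r_0$ such that $\mathcal P_1w(\xi)\le w(\xi)/2$ for $\|\xi\|>r_0$. For $\|\xi\|\le r_0$, (18) gives $\mathcal P_tw(\xi)\le Ce^{-at/2}w(\xi)$.

The numbers $\kappa_j=\sup_{\xi\ne0}\mathcal P_jw(\xi)/w(\xi)$ therefore satisfy $\kappa_{j+1}\le\max\{\kappa_j/2,Ce^{-aj/2}\}$, and so are summable. Since $\mathcal P_{j+t}w\le C\kappa_jw$ for $t\le1$, the first claim follows.

For the second claim, Itô's formula gives $\mathcal P_tf-f=\int_0^t\mathcal P_r\mathcal Lf\,dr$, and $|\mathcal P_tf(\xi)|\le C\,\mathbb E\|\xi_t\|\to0$. ∎

**Smoothness.** Take $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$. Then $|\mathcal L(\varphi_0-\chi)|=|\mathcal L\chi|\le Cw_\nu$ for every $\nu$. By Lemma 3, $\varphi_0$ decays faster than any power. All its derivatives are bounded, because $U$ has all moments. By (17) they also decay faster than any power. This completes the proof of Proposition 1. ∎

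## Appendix B. Proofs for the accuracy of approximation

**Proof of Proposition 2.** Put $\psi=\varphi-\varphi_0$, so that $\mathcal L\psi=\mathcal L\varphi$. The derivatives of $\varphi$ of any fixed order are bounded uniformly in small $\alpha$.

*Step 1: the residual.* Stationarity gives
$$\varphi(\xi)=\tilde{\mathbb E}\big[e^{-ix}\varphi(\xi+y)\big],\qquad x=\sqrt\alpha\langle\xi,\varepsilon\rangle,\quad y=(M-I)^\top\xi. \tag{20}$$
Here $|x|+\|y\|\le Cs\|\xi\|$ and $\|y\|\le\|\xi\|/2$. By (9), up to errors $O(\alpha^{3/2}\|\xi\|)$,
$$\tilde{\mathbb E}x=0,\qquad\tilde{\mathbb E}y=-\alpha\Phi\xi.$$
By (8), up to errors $O(\alpha^{3/2}\|\xi\|^2)$,
$$\tilde{\mathbb E}x^2=\alpha\,\xi^\top\Sigma_\varepsilon\xi,\qquad\tilde{\mathbb E}[xy]=0,\qquad\tilde{\mathbb E}[yy^\top]=\alpha\,\mathbb E[N^\top\xi\xi^\top N].$$
The middle relation uses the fact that $\varepsilon$ and $N$ are never both non-zero.

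Expand $t\mapsto e^{-itx}\varphi(\xi+ty)$ to second order on $[0,1]$, with integral remainder, and substitute in (20). The leading terms add up to $\alpha\mathcal L\varphi$. Since $\tilde{\mathbb E}s^3\le C\alpha^{3/2}$, we obtain
$$|\mathcal L\varphi(\xi)|\le C\sqrt\alpha\,w_{-2}(\xi)\max_{|\gamma|\le3}\ \sup_{\|\xi'\|\ge\|\xi\|/2}|\partial^\gamma\varphi(\xi')|. \tag{21}$$
The expansion expresses $\mathcal L\varphi$ as a finite sum of terms of the following form: a monomial in $\xi$ of degree at most $3$, times an integral of $e^{-itx}(\partial^\gamma\varphi)(\xi+ty)$. The integral is over $t$ and the observation, against a measure of total variation $O(\sqrt\alpha)$ that does not depend on $\xi$. Since $x$ and $y$ are linear in $\xi$ with bounded coefficients, differentiation gives
$$|\partial^\beta\mathcal L\varphi(\xi)|\le C\sqrt\alpha(1+\|\xi\|)^3.$$

*Step 2: a bound without decay.* By (19),
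$$\psi(\xi)=-\int_0^\infty\mathbb E\big[e^{-\xi^\top Q_t\xi/2}(\mathcal L\varphi)(\Psi_t\xi)\big]dt.$$
Derivatives of order $r\ge0$ of the first factor are at most $C\|Q_\infty\|^{r/2}$. By Step 1, those of the second factor are at most $C\sqrt\alpha\|\Psi_t\|(1+\|\Psi_t\|)^{r+2}(1+\|\xi\|)^3$. Using (18), we get
$$|\partial^\beta\psi(\xi)|\le C\sqrt\alpha(1+\|\xi\|)^3. \tag{22}$$

*Step 3: high frequencies.* Let $L=\alpha^{-1/10}$. By (20), $|\varphi|$ is a bounded submartingale along the chain $\xi\mapsto M^\top\xi$ driven by truncated observations. This chain tends to $0$ in mean by (10), and one step at most halves its norm. Stopping it on entering the ball of radius $L$ gives
$$\sup_{\|\xi\|\ge L}|\varphi(\xi)|\le\sup_{L/2\le\|\xi\|\le L}|\varphi(\xi)|. \tag{23}$$

*Step 4: induction on the decay.* Write $[\xi]=1+\min\{\|\xi\|,L\}$, so that $\sqrt\alpha\le C[\xi]^{-5}$. We claim that $|\varphi(\xi)|\le C[\xi]^{-\nu}$ for every integer $\nu\ge2$. For $\nu=2$ this follows from (22), the decay of $\varphi_0$, and (23).

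Assume the claim for $\nu$. By (17) with $\ell=3\nu$, the maximum in (21) is at most $C[\xi]^{1-\nu}$. Therefore
$$|\mathcal L\psi|\le C\sqrt\alpha\,(w_{\nu-3}+L^{1-\nu}w_{-2}).$$
By Lemma 3, $\psi$ obeys the same bound. In particular,
$$|\psi(\xi)|\le C\sqrt\alpha\,[\xi]^{4-\nu}\le C[\xi]^{-\nu-1},\qquad\|\xi\|\le L. \tag{24}$$
The decay of $\varphi_0$ and (23) now give the claim for $\nu+1$.

Consequently, $|\psi(\xi)|\le C\sqrt\alpha[\xi]^{-\nu}$ for all $\xi$ and every $\nu$. For $\|\xi\|\le L$ this follows from (24), and for $\|\xi\|>L$ from $|\varphi|+|\varphi_0|\le CL^{-\nu-5}$.

It remains to treat derivatives at a point $\xi$. If $\|\xi\|\le L$, apply (17) to $\psi(\cdot)/(\sqrt\alpha[\xi]^3)$, which is permitted by (22). If $\|\xi\|>L$, apply it to $\psi$ itself. Since $\nu$ is arbitrary, (11) follows. ∎

**Proof of Proposition 3.** For small $\alpha$ no observation is large. Hence $\tilde Z$ is stationary for (4), and $\mathbb E\tilde Z=0$. Let $\Phi u=\lambda u$ and $z=\langle u,\tilde Z\rangle$. One step changes $z$ by
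$$y=-\sqrt\alpha\langle u,\varepsilon\rangle-\alpha\langle u,(K+\sqrt\alpha N^\top)\tilde Z\rangle.$$
Since $\mathbb E[\varepsilon\mid X]=0$,
$$\mathbb E[z^2y]=-\alpha\lambda\,\mathbb Ez^3,\qquad\mathbb E[zy^2]=O(\alpha^2),\qquad\mathbb Ey^3=-\alpha^{3/2}\mathbb E\langle u,\varepsilon\rangle^3+O(\alpha^2).$$
The identity $\mathbb E(z+y)^3=\mathbb Ez^3$ then gives
$$\mathbb Ez^3=-\frac{\sqrt\alpha}{3\lambda}\,\mathbb E\langle u,\varepsilon\rangle^3+O(\alpha).$$
The variable $\langle u,U\rangle$ is a centered Gaussian. Thus the functions $g_\alpha(t)=\psi(tu)/\sqrt\alpha$ satisfy $|g_\alpha'''(0)|\ge c$. They are bounded in $C^4(\mathbb R)$ by (11).

Suppose that $\rho(Z_n,U)=o(\sqrt\alpha)$ along a sequence of pairs $(\alpha,n)$ satisfying A3, with $\alpha\to0$. Along a subsequence, $g_\alpha\to g$ locally in $C^3$, and $g\not\equiv0$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi g\ne0$, and put $f(x)=\int\chi(t)e^{itx}dt$. By (10) and (12), $Z_n$ can be coupled to $\tilde Z$ with mean error $O(\alpha)$. Hence
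$$\sqrt\alpha\,\Big|\int\chi g_\alpha\Big|=|\mathbb Ef(z)-\mathbb Ef(\langle u,U\rangle)|\le\rho(Z_n,U)\int|f'|+C\alpha=o(\sqrt\alpha),$$
a contradiction. ∎

## Appendix C. Stability of the rescaled recursion

**Proof of Lemma 2.** For $\tau\in(0,1)$, let $|z|^2=\sum_k\tau^{2k}\|\Pi_kz\|^2$, with inner product $\langle\cdot,\cdot\rangle_\tau$. Then $\langle z,\Phi z\rangle_\tau\ge a|z|^2$. Since $N$ maps each layer into the next, $|Nz|\le\tau\|N\||z|$.

Put $y=(M-I)z+b$. By (8), $|y|\le(\tau s+C_\tau s^2)|z|+\|b\|$. By (9), for $r\in\{2,p\}$,
$$\mathbb E'\langle z,y\rangle_\tau\le-(a\alpha-C_\tau\alpha^{3/2})|z|^2+\alpha\sigma|z|,\qquad \mathbb E'|y|^r\le(C\tau^2\alpha+C_\tau\alpha^{3/2})|z|^r+C\alpha\sigma^r,$$
where $C$ does not depend on $\tau$. Insert these bounds into
$$|z+y|^p\le|z|^p+p|z|^{p-2}\langle z,y\rangle_\tau+c_p\big(|z|^{p-2}|y|^2+|y|^p\big),$$
in which $c_p$ depends only on $p$. Choose first $\tau$ and then $\alpha$ so small that the coefficient of $|z|^p$ is at most $1-\frac78pa\alpha$. By Young's inequality, the terms in $\alpha\sigma|z|^{p-1}$ and $\alpha\sigma^2|z|^{p-2}$ total at most $\frac18pa\alpha|z|^p+C\alpha\sigma^p$. This proves the claim for $M$.

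The argument used only (9) and $\|M-I+\sqrt\alpha N\|\le Cs^2$. Both also hold for $\bar M$. ∎
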